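# Sublinear Gradient Complexity for User-Level DP-SCO via Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In user-level differentially private stochastic convex optimization (DP-SCO), each of $n$ users holds $m$ samples. The fastest published algorithms with near-optimal excess risk evaluate about $nm$ gradients. We show that polynomially fewer can suffice, even for constant $\varepsilon$ and without smoothness. Our algorithm attains the optimal risk, up to logarithmic factors, with
$$\min\Big\{nm,\ \frac{n^2\varepsilon^2m}{d}+n\varepsilon\sqrt m+\frac{n\varepsilon m}{\sqrt d}+\sqrt{n\varepsilon}\,m^{3/4}\Big\}$$
gradient evaluations in dimension $d$. It certifies that a user is not an outlier with a two-sample test, which takes far fewer samples than estimating that user's mean gradient. A lower bound shows that this count is optimal up to logarithmic factors whenever the optimal risk is nontrivial, unless $(n\varepsilon)^2<m<(d/n\varepsilon)^2$. That window is empty when $n\ge\sqrt d/\varepsilon$.

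## 1 Introduction

Models trained on personal data can reproduce parts of that data [CTW+21], and differential privacy (DP) [DMNS06] is the standard protection. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if all neighboring datasets $\mathcal D,\mathcal D'$ and all events $\mathcal O$ satisfy
$$\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta.\tag{1}$$
Under *item-level* DP, neighbors differ in one sample. One person often supplies many samples, so we work with *user-level* DP, where neighbors may differ in all $m$ samples of one user.

**DP-SCO.** The task is to privately minimize $F(x)=\mathbb E_{z\sim\mathcal P}f(x;z)$ over a convex set in $\mathbb R^d$, given i.i.d. samples from $\mathcal P$. Its user-level version was introduced in [LSA+21]. With unit Euclidean radius and Lipschitz constant, the optimal excess risk is
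$$\tilde\Theta\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\varepsilon\sqrt m}\Big).\tag{2}$$
Bassily and Sun [BS23] reached (2) for smooth losses and many users. Ghazi et al. [GKK+23] treated non-smooth losses and few users, in super-polynomial time. Asi and Liu [AL24] obtained (2) in polynomial time. Lowy, Liu and Asi [LLA24] lowered the cost to about $(nm)^{9/8}$ gradients for smooth losses and $n^{11/8}m^{5/4}$ for non-smooth ones. Lowy [Low26] extended the rate to heavy tails.

Linear time is known for smooth item-level problems [FKT20], and it became the target at the user level too. Ghazi, Kumar, Liu and Manurangsi [GKLM25] considered an $\ell_\infty$-ball of radius $D$, gradients of $\ell_\infty$-norm at most $G$, and smooth losses with diagonally dominant Hessians. Their main theorem gives risk
$$GD\cdot\tilde O\Big(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\varepsilon^2\sqrt m}\Big)$$
with $nm$ gradients. The same authors later obtained optimal rates in nearly linear time [GKLM26].

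We ask how many gradient evaluations are really needed. The answer is often far below $nm$.

### 1.1 Technical Challenges in Sublinear User-Level DP-SCO

**Sensitivity Control from Few Samples.** The factor $1/\sqrt m$ in the privacy term arises because a typical user's mean gradient is within about $1/\sqrt m$ of the population gradient. Earlier algorithms compute these means and remove outliers [TCK+22, AL24, LLA24]. Reading only $k\ll m$ samples of a user locates that user's mean only to accuracy $1/\sqrt k$. The noise then grows by $\sqrt{m/k}$, as if the unread samples did not exist.

**Optimization without Smoothness.** The stability analyses of [FKT20, GKLM25] need contractive gradient steps, and hence smoothness. We need an optimizer that works from noisy gradient averages alone, most of them very inaccurate.

### 1.2 Our Techniques and Contributions

**Key Idea: Testing Is Cheaper than Estimating.** If the sampled items stay secret, the output depends on a user only through the *distribution* of that user's gradients. It is therefore enough to certify that these distributions are close. For vectors with covariance $I/d$, a test with $k$ samples detects a shift of $d^{-1/4}/\sqrt k$ in the mean, well below the estimation error.

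Equal means do not imply privacy, so we compare all moments through a kernel distance [GBR+12]. We bound the privacy loss by this distance, using the second-moment formula for Gaussian mixtures [IS03] and hypercontractivity. The test accumulates evidence across queries, in the style of testing by betting [SR24]. As in [AL24], AboveThreshold limits the number of removed users.

**Noise Shaped by the Data.** The test is weak in directions of high variance. We add noise in those directions by giving each sampled gradient a Gaussian multiplier. Covariance-shaped noise was used for private mean estimation in [BGS+21].

**A Tree Optimizer.** Our optimizer combines tree aggregation [DNPR10, CSS11, KMS+21] with anytime averaging [Cut19], a pairing used for smooth losses in [ZTC22]. We let the step size grow with the depth in the tree. The regret then becomes a difference of two squared norms, related by a map with constant Jacobian. An entropy comparison bounds this difference without smoothness. The argument is inspired by time-reversal arguments in statistical mechanics [Cro99].

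**Main Result and Implications.** For a budget of $Q\le nm$ gradient evaluations, put
$$\alpha(Q)=\frac{\sqrt d}{n\varepsilon\sqrt m}+\frac1{\sqrt Q}+\frac{\sqrt d}{Q}+\frac{d^{1/4}}{\sqrt{n\varepsilon Q}}.\tag{3}$$
We achieve normalized risk $\tilde O\big(\alpha(Q)+\sqrt d/(n\varepsilon Q)^{2/3}\big)$, and we prove a lower bound of $\tilde\Omega(\min\{1,\alpha(Q)\})$. The two match unless $(n\varepsilon)^2<Q<d^{3/2}/(n\varepsilon)$. In particular, they match for every budget when $n\ge\sqrt d/\varepsilon$.

For example, let $\varepsilon=1$. If $d=m=n^2$, the optimal risk costs $\tilde\Theta((nm)^{2/3})$ gradients. With logarithmically many users and $m=d^2$, it costs $\tilde\Theta(m^{3/4})$, which is less than the data of one user.

**Comparison with Prior Work.** Relative to [GKLM25], we remove smoothness and diagonal dominance, replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$, cover Euclidean geometry, and lower the gradient count. The lower count is the main point. To our knowledge, every published algorithm attaining (2) uses $\tilde\Omega(nm)$ gradients at constant $\varepsilon$. Like the main theorem of [GKLM25], we count gradient evaluations. Our remaining arithmetic is polynomial but not linear.

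The terms $1/\sqrt Q$ and $\sqrt d/Q$ have item-level counterparts, which Menart and Nikolov [MN25] showed to be nearly tight for smooth losses. The last term of (3) is specific to user-level privacy. The same paper states a stronger lower bound for non-smooth losses and "private oracles". As we read its model, that statement conflicts with our upper bound at $m=1$; see Remark B.1. Our proofs do not use [MN25].

## 2 Preliminaries

The dataset has $n$ users with $m$ items each. Privacy must hold for all datasets. For utility, the $nm$ items are i.i.d. from $\mathcal P$. Standard tools are stated in Appendix A.

**Assumption 2.1.** The domain $\mathcal X$ is closed and convex, with $B_2(0,\rho R)\subseteq\mathcal X\subseteq B_2(0,R)$ for some $\rho>0$. Each $f(\cdot;z)$ is convex on $\mathcal X$. A *gradient evaluation* at $x\in\mathcal X$ returns a subgradient $\nabla f(x;z)$, measurable in $(x,z)$, of Euclidean norm at most $L$.

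The setting of [GKLM25] satisfies this with $R=D\sqrt d$, $L=G\sqrt d$ and $\rho=1/\sqrt d$. We rescale so that $L=R=1$. Gradients are never evaluated outside $\mathcal X$.

**Notation.** Unmarked norms are Euclidean or Hilbert norms, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $\approx_{\varepsilon,\delta}$ when (1) holds in both directions. The largest power of two not exceeding $x$ is $\lfloor x\rfloor_2$; negative exponents are allowed. The notation $\tilde O$ hides powers of $\log(nmd/(\delta\rho))$.

Let $\ell=\lfloor C_0\log(nmd/\delta)\rfloor_2$ for a large absolute constant $C_0$. A quantity is *negligible* if it is at most $(nmd)^{O(1)}e^{-\ell}$. Implicit constants in the proofs do not depend on $C_0$. Thus $\ell$ exceeds any of them, and negligible quantities are at most $\delta/(nm)$.

## 3 Main Algorithm

We state the result first and then describe the algorithm from the outside in. Proofs are in Appendix B.

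**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $n\ge C\log(nmd/\delta)/\varepsilon$ for a large absolute constant $C$. For every $1\le Q\le nm$ there is an $(\varepsilon,\delta)$-user-level DP algorithm that makes at most $Q$ gradient evaluations and outputs $\hat x\in\mathcal X$ with*
$$\mathbb E F(\hat x)-\min_{\mathcal X}F\le LR\cdot\tilde O\Big(\alpha(Q)+\frac{\sqrt d}{(n\varepsilon Q)^{2/3}}\Big).$$
*It uses $\mathrm{poly}(n,m,d,1/\rho)$ further arithmetic operations and projections.*

Comparing each term with (2) gives the following.

**Corollary 3.2.** *The rate (2), multiplied by $LR$, is attained with at most*
$$\min\Big\{nm,\ \frac{n^2\varepsilon^2m}{d}+n\varepsilon\sqrt m+\frac{n\varepsilon m}{\sqrt d}+\sqrt{n\varepsilon}\,m^{3/4}\Big\}$$
*gradient evaluations. In the geometry of [GKLM25], this risk is $GD\cdot\tilde O\big(d/\sqrt{nm}+d^{3/2}/(n\varepsilon\sqrt m)\big)$.*

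The optimizer sees the data only through averaging queries. A *query* is a finite list of points in $\mathbb R^d$. For an item $z$, let $P_z$ be the law of $\nabla f(x;z)$ for $x$ uniform in the list, with the vector $0$ used when $x\notin\mathcal X$. The *value* of the query is $\mu=\mathbb E_{z\sim\mathcal P}\mathbb E_{X\sim P_z}X$.

**Definition 3.3.** An *$(N,\nu,\sigma_0)$-oracle* answers $N$ adaptive queries. Each answer has the form $\hat\mu+\zeta$, where $\mathbb E\|\hat\mu-\mu\|^2\le N\nu^2$. The noise $\zeta\sim\mathcal N(0,N^2\sigma_0^2I)$ is independent of $\hat\mu$ and everything generated earlier.

> **Algorithm 1: Tree optimizer**
>
> **Input:** $\nu,\sigma_0>0$ with $\lambda:=\nu+\sigma_0\sqrt d\le1/2$, and a $(2^{h-1},\nu,\sigma_0)$-oracle for each depth $h\ge1$.
>
> Let $H\ge1$ be the least integer with $T:=2^H\ge(1+\Lambda)^2/\nu^2$, where $\Lambda=1+2H^{3/2}/(\nu^2\rho)$. Set $\eta=1/(H^{3/2}\lambda)$, $s=H\eta\sigma_0$, and $\mathrm{pen}(x)=\Lambda\,\mathrm{dist}(x,(1-\nu)\mathcal X)$.
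>
> Draw $x_0\sim\mathcal N(0,I/d)$. Visit the dyadic intervals of $[T]$ in preorder, left child first. At an interval $J$ of depth $h$:
>
> 1. If $J$ is the root or a left child, draw $v_J\sim\mathcal N(0,s^2I)$.
> 2. If $J$ is a right child with sibling $J^-$, send $(x_t)_{t\in J^-}$ to oracle $h$. Given its answer $a$, set
> $$v_J=-h\eta\Big(2^{-h}a+\frac1T\sum_{t\in J^-}\nabla\mathrm{pen}(x_t)\Big)+\mathcal N\big(0,(s^2-h^2\eta^2\sigma_0^2/4)I\big).$$
> 3. If $J=\{t\}$, set $y_t=\sum_{J'\ni t}v_{J'}$ and $x_t=(t\,x_{t-1}+2y_t)/(t+2)$.
>
> **Return** the projection of $x_T$ onto $\mathcal X$.

**Lemma 3.4 (Optimization).** *Algorithm 1 has expected excess risk $O\big(H^{3/2}(\nu+\sigma_0\sqrt d)\big)$, where $H=O(\log(2/(\nu\rho)))$.*

**Gradient Estimation.** The oracles are built from *sessions*, each run on $b$ users. For each query, every user $i$ has a designated *pool* of items. Let $P_i$ be the average of $P_z$ over this pool. A draw from $P_i$ picks a random item and a random point, so it costs at most one gradient evaluation.

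Each query also has parameters $k\in\mathbb N$, $\sigma>0$ and $r\ge0$, fixed in advance. We write $q=bk$ and require
$$q\sigma\ge\ell^6,\qquad r\sigma\le1.\tag{4}$$
Both $q$ and the number of queries are at most $nm$.

For $\|X\|\le1$ define $\phi(X)=(2^{-a/2}X^{\otimes a})_{a\ge1}$. Then $\|\phi(X)\|\le1$, and
$$\langle\phi(X),\phi(Y)\rangle=\frac{\langle X,Y\rangle}{2-\langle X,Y\rangle},$$
so the inner products below are easy to compute. Let $\psi(u)=1-\bar u/\ell-\bar u^2/2$, where $\bar u$ is $u$ clipped to $[-1,1]$.

> **Algorithm 2: A session**
>
> **Input:** $b\ge1024\ell$ users, with $b$ a power of two.
>
> Split the users into $K=512\ell$ consecutive groups of equal size. Let $\bar P_g$ be the average of $P_i$ over group $g$. Give each user–group pair $(i,g)$ the score $1$. Start with an empty matching and draw $\theta=24\ell+\mathrm{Lap}(8)$.
>
> For each query do the following, with all draws fresh.
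>
> 1. For each group $g$, draw $k$ samples from each member. Let $\hat M_g$ be the average of $XX^\top$ over them, and set $W_g=(I+r\hat M_g)^{-1/2}$.
> 2. For each pair $(i,g)$, repeat $\ell^3$ times: draw two independent copies $S,S'$ of
> $$S_{ig}=\frac{\ell^5}{q\sigma}\sum_{l=1}^k\big(\phi(W_gX_l)-\phi(W_gY_l)\big),\qquad X_l\sim P_i,\quad Y_l\sim\bar P_g,$$
> and divide the pair's score by $\psi(\langle S,S'\rangle)$.
> 3. Call $(i,g)$ an *edge* if its score has ever exceeded $e^{2\ell}$. Extend the current matching to a maximal one by a fixed rule.
> 4. Let $\chi$ be the size of a *maximum* matching in this bipartite graph. If $\chi+\mathrm{Lap}(16)>\theta$, *halt*: answer this and all later queries with $\mathcal N(0,\sigma^2I)$ alone.
> 5. Let $\mathcal S$ be the first $b/2$ unmatched users. With $X_{il}\sim P_i$ and $\gamma_{il}\sim\mathcal N(0,1)$, answer
> $$\sum_{i\in\mathcal S}\sum_{l=1}^k\Big(\frac2q+\sigma\sqrt{\frac rq}\,\gamma_{il}\Big)X_{il}+\mathcal N(0,\sigma^2I).$$

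A query costs at most $\ell^5q$ gradient evaluations.

**Privacy proof.** The first lemma bounds the effect of changing the distribution of one sample in step 5.

**Lemma 3.5 (One Swap).** *Assume (4) and let $0\prec W\preceq I$. Let $X,Y$ be random vectors in the unit ball, $c=2/q+\sigma\sqrt{r/q}\,\gamma$ with $\gamma\sim\mathcal N(0,1)$, and $Z\sim\mathcal N(0,\frac{\sigma^2}{3K}W^{-2})$, all independent. Then $Z+cX\approx_{\varepsilon',2e^{-\ell}}Z+cY$, where*
$$\varepsilon'=O\Big(\frac{\ell^2}{q\sigma}\Big)\,\|\mathbb E\phi(WX)-\mathbb E\phi(WY)\|.$$

The test controls this distance. For query $j$, let $\Delta_{igj}=\|\mathbb ES_{ig}\|$ and $V_{igj}=\|\mathrm{Cov}\,S_{ig}\|_F$. Both are computed conditionally on the data, the query and $W_g$.

**Lemma 3.6 (Two-Sample Test).** *Fix any dataset, and let each query depend arbitrarily on the past. Except with negligible probability, the following hold for all $i,g,j_0$.*

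*(a) If $(i,g)$ is not an edge after query $j_0$, then $\sum_{j\le j_0}\Delta_{igj}^2\le1$.*

*(b) If $\sum_{j\le j_0}(\Delta_{igj}^2+V_{igj}^2)\le\ell^{-3}$, then $(i,g)$ is not an edge after query $j_0$.*

While the matching is small, two neighboring runs share a group against which every retained user has passed the test. That group supplies the noise $Z$ in Lemma 3.5.

**Lemma 3.7 (Privacy Guarantee).** *Under (4), a session is $(1,\delta_0)$-user-level DP for a negligible $\delta_0$.*

**Utility proof.** Call a query *$\tau$-homogeneous* if $\|\mathbb E_{P_i}\phi-\mathbb E_{P_{i'}}\phi\|\le\tau$ for all $i,i'$.

**Lemma 3.8 (No Removals).** *Assume (4), and suppose that fixed numbers $\tau_j$ satisfy*
$$\Xi:=\sum_j\Big(\frac{\tau_j^2}{(b\sigma_j)^2}+\frac1{(1+r_j)(bq_j\sigma_j^2)^2}\Big)\le\ell^{-24}.$$
*Then the following event has negligible probability: every query $j$ is $\tau_j$-homogeneous, yet an edge appears or the session halts.*

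Running sessions on secret random sets of users gives the oracles.

**Lemma 3.9 (Private Oracle).** *Let $n,m,Q,N\ge1$ and $\varepsilon\le1/2$ be powers of two with*
$$n\varepsilon\ge\ell^2,\qquad n\varepsilon\sqrt m\le Q\le\min\{nm,\ (n\varepsilon/\ell)^2m\},\qquad N\le Q/\ell^2.$$
*Set*
$$\sigma_0=\ell^{14}\Big(\frac1{n\varepsilon\sqrt m}+\frac1Q+\frac1{d^{1/4}\sqrt{n\varepsilon Q}}+\frac1{(n\varepsilon Q)^{2/3}}\Big),\qquad \nu^2=\ell^2\Big(\frac1Q+d\sigma_0^2\Big).\tag{5}$$
*From $n$ users with $m$ items each, one can build an $(N,\nu,\sigma_0)$-oracle that uses at most $\ell^5Q$ gradient evaluations. It is $(O(\varepsilon\sqrt\ell),\delta_0)$-user-level DP for a negligible $\delta_0$.*

We apply this lemma to parts of the dataset, while $\ell$ and "negligible" still refer to the whole dataset.

**Main Result.** Theorem 3.1 follows by giving each depth of Algorithm 1 its own oracle. Appendix B.7 sets the parameters.

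## 4 Lower Bound

The lower bound uses linear losses, so it also holds under all the assumptions of [GKLM25]. The algorithm may choose items adaptively and learn everything about each item it reads.

**Theorem 4.1.** *Let $1/n\le\varepsilon\le1$, $n\ge2$, and $\delta\le(nmd)^{-C}$ for a large absolute constant $C$. There is a linear loss on $[-D,D]^d$, with gradients of $\ell_\infty$-norm at most $G$, such that every $(\varepsilon,\delta)$-user-level DP algorithm reading at most $Q\ge1$ items has, for some $\mathcal P$, expected excess risk*
$$GDd\cdot\tilde\Omega\big(\min\{1,\alpha(Q)\}\big).$$

Here $GDd=LR$, so the normalization agrees with Theorem 3.1.

The proof, in Appendix C, uses fingerprinting [DSS+15, KLSU19]. For the last term of (3), we shift one user's distribution in a random direction. A few reads cannot detect the shift, as in lower bounds for mean testing [IS03]. Privacy must still hide it, which limits the correlation between the output and that user's samples.

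## 5 Conclusion

Optimal user-level risk can be attained while most of the data goes unread. Three questions remain.

- **The Remaining Window.** We do not know whether the term $\sqrt d/(n\varepsilon Q)^{2/3}$ is necessary. It matters only when $(n\varepsilon)^2<Q<d^{3/2}/(n\varepsilon)$.
- **Arithmetic Cost.** The kernel tests and the fine time steps of Algorithm 1 take polynomial time. It is open whether the total work can be $\tilde O(Qd)$.
- **Logarithmic Factors.** Our powers of $\ell$ are large, and we have not tried to reduce them.

## A Preliminaries

### A.1 Differential Privacy

An interactive mechanism is DP if the view of every adaptive analyst is DP.

**(P1) Gaussian mechanism** [DR14]. Adding $\mathcal N(0,\sigma^2I)$ to a function of sensitivity $\Delta$ is $(\Delta\sqrt{2\ell}/\sigma,\,2e^{-\ell})$-DP, provided the first parameter is below $1$.

**(P2) Subsampling** [BBG18]. For $\varepsilon_0\le1$, running an $(\varepsilon_0,\delta_0)$-DP mechanism on $b$ of $n$ users, drawn without replacement, is $(2\varepsilon_0b/n,\delta_0)$-DP.

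**(P3) Concurrent composition** [DR14, Lyu22, VZ23]. Let $\varepsilon\le1/2$. Take $a$ interactive mechanisms with independent coins, each $(2\varepsilon/\sqrt a,\delta_0)$-DP. However their queries are interleaved, they are jointly $(O(\varepsilon\sqrt\ell),\,a\delta_0+e^{-\ell})$-DP.

The finite-alphabet version of (P3) suffices here. Every answer contains Gaussian noise, so rounding it to a fine finite grid and resampling within its cell changes the view arbitrarily little in total variation.

**(P4) Chaining.** If $P_{l-1}\approx_{\varepsilon_l,\delta_0}P_l$ for $l\le a$, and $\sum_l\varepsilon_l\le1$, then $P_0\approx_{\sum_l\varepsilon_l,\,3a\delta_0}P_a$.

**(P5) Privacy loss** [KOV15, BS16]. If $P\approx_{\varepsilon_0,\delta_0}P'$, there are $\tilde P\approx_{\varepsilon_0,0}\tilde P'$ within total variation $\delta_0$ of $P$ and $P'$. For $t>0$ they satisfy $\mathbb E_{\tilde P}(d\tilde P/d\tilde P')^t\le e^{t(t+1)\varepsilon_0^2/2}$.

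**(P6) AboveThreshold** [DR14]. Apply step 4 of Algorithm 2 to two fixed sequences with $|\chi_j-\chi_j'|\le2$. The laws of the two halting times are $\approx_{1/2,0}$.

### A.2 Concentration

**(C1)** [Pin94]. An average of $a$ independent vectors in the unit ball of a Hilbert space is within $4\sqrt{\ell/a}$ of its mean, except with probability $2e^{-\ell}$.

**(C2)** [Tro12]. Let $\Sigma=I+\sum_lY_l$, with independent $d\times d$ matrices $0\preceq Y_l\preceq aI$. Then $\frac12\mathbb E\Sigma\preceq\Sigma\preceq\frac32\mathbb E\Sigma$, except with probability $2de^{-1/(10a)}$. This is matrix Bernstein after conjugation by $(\mathbb E\Sigma)^{-1/2}$.

**(C3) Hypercontractivity** [Nel73]. Under the standard Gaussian measure, the Ornstein–Uhlenbeck operator satisfies $\|T_{1/\sqrt t}\,h\|_{t+1}\le\|h\|_2$ for $t\ge1$. The functions $e_v(x)=e^{\langle v,x\rangle-\|v\|^2/2}$ satisfy $T_ce_v=e_{cv}$ and $\mathbb E[e_ve_w]=e^{\langle v,w\rangle}$.

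**(C4) Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**(C5)** [LM00]. A chi-square variable with $d$ degrees of freedom is at least $d-2\sqrt{d\ell}$, except with probability $e^{-\ell}$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.4

Extend $F$ to $\mathbb R^d$ by
$$\bar F(x)=\sup_{w\in\mathcal X}\{F(w)+\langle\nabla F(w),x-w\rangle\},\qquad\nabla F(w)=\mathbb E\nabla f(w;z).$$
This function is convex and $1$-Lipschitz. Fix a measurable subgradient $\nabla\bar F$ that equals $\nabla F$ on $\mathcal X$.

Let $\Phi=\bar F+\mathrm{pen}$, and let $u$ minimize $F$ over $(1-\nu)\mathcal X$. Put $\Phi_t=\Phi(x_t)-\Phi(u)$ and $g_t=\nabla\bar F(x_t)+\nabla\mathrm{pen}(x_t)$.

We have $\Phi_t\ge(\Lambda-1)\,\mathrm{dist}(x_t,(1-\nu)\mathcal X)\ge0$. Also $(1-\nu)\mathcal X+B_2(0,\nu\rho)\subseteq\mathcal X$. So whenever $x_t\notin\mathcal X$,
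$$\Phi_t\ge(\Lambda-1)\nu\rho\ge2\eta H^3.$$
Let $\omega$ be the fraction of $t\in[T]$ with $x_t\notin\mathcal X$.

**Step 1: averaging.** The update gives $y_t-x_t=\frac t2(x_t-x_{t-1})$. By convexity, $\langle g_t,y_t-u\rangle\ge\Phi_t+\frac t2(\Phi_t-\Phi_{t-1})$. Summing,
$$\frac1T\sum_t\langle g_t,y_t-u\rangle\ge\frac1{2T}\sum_{t=1}^T\Phi_t+\frac{T+1}{2T}\Phi_T-\frac{\Phi_0}{2T}\ge\eta H^3\omega+\frac{\Phi_T}2-\frac{\Phi_0}{2T}.\tag{6}$$

**Step 2: an identity for the regret.** Let $G_J=\frac1T\sum_{t\in J}g_t$. For a right child $J$ of depth $h$, set $\xi_J=v_J+h\eta G_{J^-}$. For other nodes, set $\xi_J=v_J$. In all cases set $\xi'_J=\xi_J-\eta G_J$.

Let $E_h$ be the sum of $\|G_J\|^2$ over nodes of depth $h$. The inner products of sibling pairs at depth $h$ sum to $(E_{h-1}-E_h)/2$. Hence
$$\begin{aligned}\frac1T\sum_t\langle g_t,y_t\rangle&=\sum_J\langle G_J,\xi_J\rangle-\frac\eta2\sum_{h=1}^Hh(E_{h-1}-E_h)\\&=\sum_J\Big(\langle G_J,\xi_J\rangle-\frac\eta2\|G_J\|^2\Big)+\frac{\eta(H+1)}2E_H.\end{aligned}$$
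Let $\mathbf u$ have $u$ in the root position and zeros elsewhere. Since $E_H\le(1+\Lambda)^2/T\le\nu^2$,
$$\frac1T\sum_t\langle g_t,y_t-u\rangle\le\frac{\|\xi-\mathbf u\|^2-\|\xi'-\mathbf u\|^2}{2\eta}+\eta H\nu^2.\tag{7}$$

**Step 3: volume.** The pair $(x_0,\xi)$ determines all iterates recursively. We claim that $(x_0,\xi)\mapsto(x_T,\xi')$ is a measurable bijection that multiplies Lebesgue measure by $\kappa^d$, where
$$\kappa=\prod_{t=1}^T\frac t{t+2}=\frac2{(T+1)(T+2)}\ge T^{-2}.$$

For a node $J$ of depth $h$, let $y_J=\sum_{J'\supseteq J}v_{J'}$. Let $x^-$ and $x^+$ be the iterates just before $J$ and at its end. Define
$$\Psi_J:\big(x^-,\,y_J,\,(\xi_{J'})_{J'\subsetneq J}\big)\mapsto\big(x^+,\,y_J-(h+1)\eta G_J,\,(\xi'_{J'})_{J'\subsetneq J}\big).$$
We show by induction that $\Psi_J$ is a bijection with volume factor $\prod_{t\in J}(t/(t+2))^d$. At the root, this is the claim.

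At a leaf, $\Psi_J$ first applies an invertible linear update to $x$, with that determinant. It then translates $y$ by a function of the new $x$, which preserves volume by Fubini's theorem.

At an internal node, keep a register $y$, initially $y_J$. Each child $C$ in turn is run from $y_C=y+\xi_C$. Afterwards $(y,\xi_C)$ is replaced by $(y-(h+1)\eta G_C,\ \xi_C-\eta G_C)$. These two stages compose to $\Psi_J$.

Use the linear coordinates $(y+\xi_C,\ y-(h+1)\xi_C)$. A stage subtracts $(h+2)\eta G_C$ from the first coordinate and fixes the second. It is therefore linearly conjugate to $\Psi_C\times\mathrm{id}$, which completes the induction.

**Step 4: entropy.** By Definition 3.3, $\xi_J=\zeta_J-h\eta e_J$, where $\zeta_J\sim\mathcal N(0,s^2I)$ is independent of $e_J$ and the past. Here $e_J=0$ unless $J$ is a right child, in which case
$$e_J=2^{-h}(\hat\mu-\mu)-\frac1T\sum_{t\in J^-:\,x_t\notin\mathcal X}\nabla\bar F(x_t).$$
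Each depth contributes at most $\nu^2/2+2\mathbb E\omega$ to $\sum_J\mathbb E\|e_J\|^2$. With $d'=(2T-1)d$,
$$\mathbb E\|\xi-\mathbf u\|^2\le d's^2+1+\eta^2H^3(\nu^2/2+2\mathbb E\omega).\tag{8}$$

Write $\mathsf h$ for differential entropy. Conditioning reduces entropy, so the chain rule and Step 3 give
$$\mathsf h(x_T,\xi')=\mathsf h(x_0,\xi)+d\log\kappa\ge\frac d2\log\frac{2\pi e}d+\frac{d'}2\log(2\pi es^2)+d\log\kappa.$$

Every $v_J$ has $L^2$ norm at most $H\eta(1+\Lambda)+s\sqrt d\le T$. Since $x_T$ is a convex combination of $x_0$ and the $y_t$, we get $\mathbb E\|x_T\|^2\le T^4$. Bounding entropy by cross-entropy against $\mathcal N(0,T^4I/d)\otimes\mathcal N(\mathbf u,s^2I)$,
$$\mathsf h(x_T,\xi')\le\frac d2\log\frac{2\pi eT^4}d+\frac{d'}2\log(2\pi s^2)+\frac{\mathbb E\|\xi'-\mathbf u\|^2}{2s^2}.$$
The last two displays yield
$$\mathbb E\|\xi'-\mathbf u\|^2\ge d's^2-2s^2d\log(T^2/\kappa)\ge d's^2-6Hs^2d.\tag{9}$$

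**Step 5: conclusion.** Combine (6)–(9). The terms $d's^2$ cancel, and so do the terms $\eta H^3\mathbb E\omega$. Also $\mathbb E\Phi_0/(2T)\le(1+\Lambda)/T\le\nu$. Hence
$$\tfrac12\mathbb E\Phi_T\le\nu+\frac1{2\eta}+\frac{\eta H^3\nu^2}4+3\eta H^3d\sigma_0^2+\eta H\nu^2=O(H^{3/2}\lambda).$$
Finally, the output $\hat x$ satisfies
$$F(\hat x)\le\bar F(x_T)+\mathrm{dist}(x_T,\mathcal X)\le\Phi(x_T)\le\min_{\mathcal X}F+\nu+\Phi_T.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.5

Put $\beta=1/(q\sigma)\le\ell^{-6}$, so that $r/q\le\beta$. Multiply both vectors by $\sqrt{3K}\,W/\sigma$. Then $Z$ becomes a standard Gaussian, and the shifts become $\tilde cWX$ and $\tilde cWY$, where
$$\tilde c=\sqrt{3K}\big(2\beta+\sqrt{r/q}\,\gamma\big).$$
Relative to the standard Gaussian measure, the two densities are $p=\mathbb E\,e_{\tilde cWX}$ and $p'=\mathbb E\,e_{\tilde cWY}$. By (C3) with $t=2\ell-1$,
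$$\|p-p'\|_{2\ell}^2\le\sum_{a\ge1}\frac{t^a}{a!}(\mathbb E\tilde c^{\,a})^2\,\big\|\mathbb E(WX)^{\otimes a}-\mathbb E(WY)^{\otimes a}\big\|^2.$$

The coefficient for $a=1$ is $12Kt\beta^2$. For $a\ge2$, Gaussian moments give $(\mathbb E|\tilde c|^a)^2\le(12K\beta a)^a$, so the coefficient is at most $(12eKt\beta)^a$. This also justifies the series expansion. Since $Kt=O(\ell^2)$, every coefficient is $O(\ell^4\beta^2)2^{-a}$. Therefore
$$\|p-p'\|_{2\ell}\le\varepsilon_1:=O(\ell^2\beta)\,\|\mathbb E\phi(WX)-\mathbb E\phi(WY)\|.$$
Replacing $X$ or $Y$ by $0$ shows that $\|p-1\|_{2\ell}$ and $\|p'-1\|_{2\ell}$ are at most $1/10$.

By Markov's inequality, $|p-p'|\le e\varepsilon_1$ and $p'\ge1-e/10$ outside a set of Gaussian measure $2e^{-2\ell}$. Where both hold, $p\le(1+4\varepsilon_1)p'$. By Cauchy–Schwarz, the exceptional set has mass at most $2e^{-\ell}$ under $p$. The other direction is symmetric. $\blacksquare$

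### B.3 Proof of Lemma 3.6

Consider one repetition of step 2, conditionally on the past. Let $U=\langle S,S'\rangle$, $M=\mathbb E[S\otimes S]$, and $v=\mathbb EU^2=\|M\|_F^2$. Then $\mathbb EU=\Delta^2$ and $v\le2\Delta^4+2V^2$.

**A fourth-moment bound.** By (4), the centered summands $\bar S_l$ of $S$ have norm at most $1$. Expanding the fourth power shows that every bounded linear map $A$ satisfies
$$\mathbb E\|AS\|^4\lesssim(\mathbb E\|AS\|^2)^2+\sum_l\mathbb E\|A\bar S_l\|^4.\tag{10}$$
Let $w_l=\|M^{1/2}\bar S_l\|^2$. Then $w_l\le\sqrt v$, and $\sum_l\mathbb Ew_l=\mathrm{tr}(M\,\mathrm{Cov}\,S)\le v$.

Applying (10) with $A=\langle S',\cdot\rangle$ gives
$$\mathbb EU^4\lesssim\mathbb E\|M^{1/2}S'\|^4+\sum_l\mathbb E\langle S',\bar S_l\rangle^4.$$
By (10) with $A=M^{1/2}$, the first term is $O(v^2+v^{3/2})$. For the second, condition on $\bar S_l$ and apply (10) to $S'$. Since $|\langle\bar S_l,\bar S'_{l'}\rangle|\le1$, the result is $O(w_l^2+w_l)$. Altogether, $\mathbb EU^4\le C_1(v^2+v)$ for an absolute constant $C_1\ge1$.

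With $a=2C_1(v+1)$, we have $\mathbb E\min\{U^2,a\}\ge v-\mathbb EU^4/a\ge v/2$. Hence, for an absolute constant $c>0$,
$$\mathbb E\bar U^2\ge v/(2a)\ge c\min\{v,1\}.$$

**Part (a).** If $v\ge1$, then $\mathbb E\psi(U)\le1+1/\ell-c/2\le1-1/\ell$. If $v<1$, then $|\bar U-U|\le U^2$ gives
$$\mathbb E\psi(U)\le1-\Delta^2/\ell+(1/\ell-c/2)v\le1-\Delta^2/\ell.$$
So the reciprocal of the score, multiplied by $\exp(\sum\min\{\Delta^2,1\}/\ell)$, is a supermartingale. The sum runs over all repetitions so far.

By (C4), this process stays below $e^\ell$, except with probability $e^{-\ell}$. A non-edge has score at most $e^{2\ell}$, so
$$\ell^3\sum_{j\le j_0}\min\{\Delta_{igj}^2,1\}\le3\ell^2.$$
The sum is below $1$, so none of its terms is truncated. This proves (a).

**Part (b).** Since $\psi\ge1/4$, we have $1/\psi(u)\le1+\bar u/\ell+5u^2$. Thus $\mathbb E[1/\psi(U)]\le\exp(\Delta^2+6v)$. By (C4), the score stays below $\exp(\ell+\sum(\Delta^2+6v))$, except with probability $e^{-\ell}$. Under the hypothesis of (b), this sum over repetitions is at most $13\le\ell$.

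A union bound over pairs completes the proof. $\blacksquare$

### B.4 Proof of Lemma 3.7

Fix a deterministic analyst and two datasets that differ in user $i^*$. Primes refer to the second dataset. We add to the view the halting time and all random indices used in steps 1–2. These indices have the same law under both datasets.

Given the indices and the earlier answers, the graphs and matchings of *both* runs are determined. The graphs differ only at two vertices, namely $i^*$ and its group. Hence $|\chi_j-\chi'_j|\le2$.

Let $\bar M_g=\mathbb E_{\bar P_g}XX^\top$. Call query $j$ *safe* if:

- $\chi_j\le48\ell$;
- the conclusion of Lemma 3.6(a) holds in both runs through query $j$;
- $I+r\hat M_g\preceq\frac32(I+r\bar M_g)$ for all $g$ in the first run.

Safety is determined before the answer is drawn. When the first dataset generates the view, every query that reaches step 5 is safe, except with negligible probability. The first condition follows from Laplace tails. Lemma 3.6 applies to both runs because each query's indices are fresh. The third condition follows from (C2) with $a=rK/q\le K\ell^{-6}$.

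**One safe query.** Both matchings have size at most $49\ell$. Exclude the group of $i^*$, the groups matched in either run, and the groups containing a user matched in either run. This excludes at most $196\ell+1<K/2$ groups.

Let $g$ be the first remaining group. It lies in the first half, so all its users belong to $\mathcal S\cap\mathcal S'$. Moreover, $W_g$ and $\bar P_g$ agree in the two runs. By maximality, in each run no retained user has an edge to $g$.

Let $\mathcal C=(\mathcal S\cap\mathcal S')\setminus\{i^*\}$, $\mathcal A_j=\mathcal S\setminus\mathcal C$ and $\mathcal A'_j=\mathcal S'\setminus\mathcal C$. Then $|\mathcal A_j|=|\mathcal A_j'|$.

Condition on the step-5 samples of group $g$, and let $\tilde M_g$ be their empirical second moment. By (C2), except with negligible probability, $I+r\tilde M_g\succeq\frac12(I+r\bar M_g)$. The multipliers of these samples and the isotropic noise then form a Gaussian with covariance
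$$\sigma^2\Big(I+\frac rK\tilde M_g\Big)\succeq\frac{\sigma^2}{3K}W_g^{-2}.$$
The answer is therefore a sum of three independent parts: the vector $Z$ of Lemma 3.5, the terms of the users in $\mathcal A_j$, and a remainder with the same law in both runs.

Replace the samples of $\mathcal A_j$, one at a time, by samples from $\bar P_g$. Do the same for $\mathcal A_j'$. Both runs reach the same distribution. By Lemma 3.5 and (P4), the two answers are $\approx_{\varepsilon_j,\delta_1}$, where $\delta_1$ is negligible and
$$\varepsilon_j=O(\ell^{-3})\Big(\sum_{i\in\mathcal A_j}\Delta_{igj}+\sum_{i\in\mathcal A'_j}\Delta'_{igj}\Big).$$
The bound (11) below confirms that $\varepsilon_j\le1$, as (P4) requires.

**Summing over queries.** A user in $\mathcal A_j\cup\mathcal A_j'$ is $i^*$, or is matched in one run, or has an index in $(b/2,\,b/2+49\ell]$. Matchings only grow, so only $O(\ell)$ users appear over all safe queries.

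There are thus $O(\ell^2)$ relevant user–group pairs. In each run, a pair contributes total squared distance at most $1$ while it is a non-edge. Cauchy–Schwarz gives
$$\sum_{j\text{ safe}}\varepsilon_j^2=O(\ell^{-6})\cdot O(\ell)\cdot O(\ell^2)=O(\ell^{-3}).\tag{11}$$

**The whole view.** At safe queries, replace the two answer laws by those from (P5). This changes each view negligibly in total variation.

Given the indices, the density of a view factors into its answer densities and the probability of its halting time. By (P6), the last factor contributes at most $1/2$ to the privacy loss.

Let $Z_j$ be the log-likelihood ratio of a safe answer. By (P5), $\exp\big(t\sum Z_j-t(t+1)\sum\varepsilon_j^2/2\big)$ is a supermartingale. Taking $t=4\ell$ and using (11) gives $\Pr[\sum Z_j>1/2]\le e^{-\ell}$. The total privacy loss therefore exceeds $1$ only with negligible probability. $\blacksquare$

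### B.5 Proof of Lemma 3.8

Consider a $\tau$-homogeneous query. Each $W_g^{\otimes a}$ is a contraction, so
$$\Delta_{igj}\le\ell^5\tau/(b\sigma).$$

By (C2), except with negligible probability,
$$W_g^{-2}\succeq\tfrac12(I+r\bar M_g)\succeq\tfrac{1+r}2\bar M_g.$$
Then $W_g\bar M_gW_g$ has operator norm at most $2/(1+r)$ and trace at most $1$. Its Frobenius norm is thus at most $\sqrt{2/(1+r)}$. For $M_i=\mathbb E_{P_i}XX^\top$, homogeneity gives $\|M_i-\bar M_g\|_F\le2\tau$.

We have $|u/(2-u)|\le|u|$ on $[-1,1]$. So for i.i.d. $X,X'$ in the unit ball with second moment $M$,
$$\|\mathrm{Cov}\,\phi(W_gX)\|_F^2\le\mathbb E\langle\phi(W_gX),\phi(W_gX')\rangle^2\le\|W_gMW_g\|_F^2.$$
It follows that
$$V_{igj}\le\frac{\ell^{10}}{bq\sigma^2}\Big(2\sqrt{\frac2{1+r}}+2\tau\Big).$$

Using $q\sigma\ge\ell^6$, we obtain $\sum_j(\Delta_{igj}^2+V_{igj}^2)=O(\ell^{20}\Xi)\le\ell^{-3}$. By Lemma 3.6(b), no edge appears, except with negligible probability. Then $\chi=0$ throughout, and Laplace tails make halting negligible. $\blacksquare$

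### B.6 Proof of Lemma 3.9

Let $p=Q/(nm)\le1$.

**Case 1: $N\ge m$.** No test is needed. Use $m$ consecutive rounds. Round $a$ draws $pn$ random users and splits them into $N/m$ teams of size $Q/N$. Each team answers one query. Every member draws once from $P_z$, where $z$ is its $a$-th item. The team releases the average plus $\mathcal N(0,N^2\sigma_0^2I)$.

No item is used twice, so the mean squared error is at most $N/Q$. The sensitivity is $2N/Q$. By (P1) and (P2), a round has privacy parameter $4\sqrt{2\ell}/(nm\sigma_0)\le\varepsilon/\sqrt m$. Now apply (P3).

**Case 2: $N<m$.** Split each user's items into $N$ pools of size $m/N$, one per query. Divide the queries into $B$ consecutive blocks of equal size. Each block is served by $A$ new sessions, whose answers are averaged. Each session independently draws $b$ random users. The parameters are:

| | $A$ | $B$ | $r$ |
|---|---|---|---|
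| $p\le\varepsilon$ | $1$ | $\min\{N,(\varepsilon/p)^2,(n\varepsilon/\ell^2)^2\}$ | $\min\{d,1/\sigma_0\}/N$ |
| $p>\varepsilon$ | $(p/\varepsilon)^2$ | $1$ | $0$ |

In both rows, $b=\lfloor n\varepsilon/\sqrt{AB}\rfloor_2$, $q=Q/(NA)$ and $\sigma=N\sigma_0\sqrt A$.

*Validity.* In the first row, $b\ge\max\{\ell^2,pn\}$. For the three possible values of $B$, the ratio $k=q/b$ is at least $Q/(n\varepsilon\sqrt N)$, $m/N$ and $Q/(N\ell^2)$, respectively. Each of these is at least $1$. Also $q\sigma=Q\sigma_0$.

In the second row, $b=(n\varepsilon)^2m/Q\ge\ell^2$, $k=m/N$, $Ab=pn$ and $q\sigma=\varepsilon nm\sigma_0$.

So in both rows $k$ is an integer, $Ab\ge pn$, and (4) holds. The total cost is at most $NA\ell^5q=\ell^5Q$.

*Privacy.* By Lemma 3.7 and (P2), each of the $AB$ sessions has privacy parameter at most $2\varepsilon/\sqrt{AB}$. Apply (P3).

*No removals.* Each pool is independent of its query. By (C1), all queries are $\tau$-homogeneous with $\tau=8\sqrt{\ell N/m}$, except with negligible probability. A session answers $N/B$ queries, so the first part of $\Xi$ is
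$$\frac NB\cdot\frac{\tau^2}{(b\sigma)^2}\le\frac{256\ell}{(n\varepsilon)^2m\sigma_0^2}=O(\ell^{-27}).$$
In the first row, the second part of $\Xi$ is at most
$$\frac NB\cdot\frac1{r(bq\sigma^2)^2}\le\frac4{\min\{d,1/\sigma_0\}\,(n\varepsilon Q)^2\sigma_0^4}=O(\ell^{-42}),$$
by the last two terms of $\sigma_0$ in (5). In the second row, $1/(bq\sigma^2)\le\tau^2/(b\sigma)^2\le1$, so the second part is at most the first. Thus $\Xi=O(\ell^{-27})$, and Lemma 3.8 applies.

*Accuracy.* The averaged isotropic noise is exactly $\mathcal N(0,N^2\sigma_0^2I)$, even if sessions halt. Let $\hat\mu$ be the rest of the answer.

Consider the estimate obtained when every session retains its first $b/2$ users. Given the data and the chosen users, its mean is a convex combination $\sum_iw_i\mathbb E_{P_i}X$. Its variance is at most
$$\frac2{Aq}+r\sigma^2\le\frac{2N}Q+Nd\sigma_0^2.$$
Sessions choose their users independently, so $\mathbb E\sum_iw_i^2\le2/(Ab)+1/n\le3/(pn)$. The pools are fresh, so the convex combination has mean squared error at most $\frac3{pn}\cdot\frac Nm=3N/Q$.

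The actual $\hat\mu$ differs from this estimate only on a negligible event, which is determined before step 5. On that event its conditional second moment is $O(1+r\sigma^2)$. Hence $\mathbb E\|\hat\mu-\mu\|^2=O(N/Q+Nd\sigma_0^2)\le N\nu^2$. $\blacksquare$

### B.7 Proof of Theorem 3.1

Choose $C$ so that $n\varepsilon\ge2048\ell$. Below, if $Q_1<\ell^2$ or $\nu+\sigma_0\sqrt d>1/2$, the claimed bound is trivial and we output $0$.

Depth $h$ has $N=2^{h-1}$ queries. Depths with $N>Q_1/\ell^2$ use $\hat\mu=0$ and read no data. This is a valid oracle, since $1\le N\nu^2$. At most $\ell$ depths remain.

**Many users: $n\varepsilon>\ell^5$.** Start from
$$n_1=\lfloor n/\ell\rfloor_2,\quad m_1=\lfloor m\rfloor_2,\quad\varepsilon_1=\lfloor\varepsilon/\ell\rfloor_2,\quad Q_1=\lfloor Q/\ell^6\rfloor_2.$$
Then $n_1\varepsilon_1\ge\ell^2$ and $Q_1\le n_1m_1$. At most one of the following adjustments is needed.

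- If $Q_1>(n_1\varepsilon_1/\ell)^2m_1$, lower $Q_1$ to that value. Every term of the bound is then at most $\ell\sqrt d/(n_1\varepsilon_1\sqrt{m_1})$.
- If $Q_1<n_1\varepsilon_1\sqrt{m_1}$, lower $m_1$, and then $n_1$ if $m_1$ reaches $1$, until equality holds. Every term that changes is then at most $\sqrt d/Q_1$.

The hypotheses of Lemma 3.9 now hold, and the target bound has changed by only a power of $\ell$.

Give each remaining depth its own $n_1$ users and the oracle of Lemma 3.9. A user belongs to at most one oracle, and the rest of the algorithm acts as that oracle's analyst. Since $O(\varepsilon_1\sqrt\ell)\le\varepsilon$, the algorithm is $(\varepsilon,\delta)$-DP. It uses at most $\ell^6Q_1\le Q$ gradients. Lemma 3.4 and (5) give the risk bound.

**Few users: $n\varepsilon\le\ell^5$.** Serve all remaining depths by one session on $b=1024\ell$ random users. Let $m_1=\lfloor m/\ell\rfloor_2$ and $Q_1=\lfloor\min\{Q,m\}/\ell^6\rfloor_2$. Define $\sigma_0$ and $\nu$ by (5), with $(b,m_1,Q_1)$ in place of $(n\varepsilon,m,Q)$.

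Each query at a depth with $N$ queries gets fresh pools of size $m_1/N$, with
$$q=Q_1/N,\qquad\sigma=N\sigma_0,\qquad r=\min\{d,1/\sigma_0\}/N.$$
These satisfy (4), and $q\ge\ell^2\ge b$. By Lemma 3.7 and (P2), the algorithm is $(\varepsilon,\delta)$-DP. It uses at most $\ell^6Q_1\le Q$ gradients.

The calculation in B.6 with $A=B=1$ shows that each depth adds $O(\ell^{-27})$ to $\Xi$. Hence $\Xi\le\ell^{-24}$. Since $bm_1\ge Q_1$, the accuracy calculation also carries over.

Finally, $b$ and $n\varepsilon$ agree up to powers of $\ell$. Capping the budget at $m$ adds only $\tilde O(\sqrt{d/m})=\tilde O(\sqrt d/(n\varepsilon\sqrt m))$ to the risk. Lemma 3.4 gives the bound.

In both cases $T$ is polynomial in $Q/\rho$, and the sessions take polynomial time. $\blacksquare$

**Remark B.1 (Private oracles).** For $m=1$, our optimizer sees only minibatch averages with Gaussian noise. It reaches any attainable error $\alpha$, up to logarithmic factors, with $\tilde O(\alpha^{-2}+\sqrt d/\alpha)$ gradients. For such optimizers and $d\gtrsim\alpha^{-2}$, [MN25] states a lower bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,d\})$.

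We believe that this bound cannot hold when one minibatch contains gradients at many different points, as ours do. The following sketch gives independent evidence and is not used in any proof.

The instance described there is $\max\{\max_k|\langle w,X_k\rangle-\alpha|,\ \|\Pi_Vw\|\}$, with about $\alpha^{-2}$ vectors $X_k$ orthogonal to a subspace $V$. For orthonormal $X_k$, two private batches of size $\tilde O(\sqrt d/\alpha)$ solve it. The first averages gradients at random points near $0$. After rescaling, this gives $w\approx\alpha\sum_kX_k$ plus isotropic noise of small constant norm. The second, taken at $w$, estimates $\Pi_Vw$ to within a small multiple of $\alpha$, and we subtract that estimate.

## C Details of Lower Bound

Scale so that $G=D=1$. In this appendix only, $\ell=C\log(nmd)$, so $\delta\le e^{-\ell}$. Call a quantity *tiny* if it is at most $(nmd\ell)^{O(1)}e^{-\Omega(\ell)}$. For large $C$, the tiny terms below total at most $1$.

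**The instance.** Let $f(x;z)=-\langle x,\mathrm{sign}(z)\rangle$ and $z\sim\mathcal N(\mu,I)$. Draw $\mu$ uniformly from $[-a,a]^d$, with $a\le1$ chosen at the end. Let $x$ be the algorithm's output.

For each coordinate $c$, the mean of $\mathrm{sign}(z[c])$ has the sign of $\mu[c]$ and magnitude at least $|\mu[c]|/2$. So the excess risk is at least $(\|\mu\|_1-\langle x,\mu\rangle)/2$.

Define $y[c]=(1-\mu[c]^2/a^2)\,x[c]$, so that $\|y\|\le\sqrt d$. Differentiating the Gaussian density gives
$$\partial_{\mu[c]}\mathbb E\big[x[c]\mid\mu\big]=\mathbb E\Big[x[c]\sum_{i,j}(z_{ij}[c]-\mu[c])\,\Big|\,\mu\Big].$$
Integration by parts then gives the fingerprinting identity
$$\Sigma:=\mathbb E\sum_{i,j}\langle y,z_{ij}-\mu\rangle=\frac2{a^2}\mathbb E\langle x,\mu\rangle.$$
Since $\mathbb E\|\mu\|_1=ad/2$,
$$\text{expected excess risk}\le ad/8\quad\Longrightarrow\quad\Sigma\ge d/(2a).\tag{12}$$

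We bound $\Sigma$ in four ways, each valid conditionally on any $\mu$. The *run* consists of the algorithm's coins and the values it reads. Given the run, unread items still have mean $\mu$. The sum defining $\Sigma$ may therefore be restricted to read items.

**Lemma C.1.** *Let $\beta=\sqrt{2d\ell}$. Suppose $\xi\sim\mathcal N(0,I)$, and that $\xi$ and user $i$'s data are jointly independent of the other users' data. Then $\mathbb E(|\langle y,\xi\rangle|-\beta)_+$ is tiny, and $\mathbb E\langle y,\xi\rangle\le O(\varepsilon\beta)+\text{tiny}$.*

*Proof.* Let $y'$ come from a run in which user $i$'s data is replaced by an independent copy. Privacy gives $\langle y,\xi\rangle\approx_{\varepsilon,\delta}\langle y',\xi\rangle$. Given $y'$, the latter is a centered Gaussian with variance at most $d$.

Hence $\Pr[|\langle y,\xi\rangle|>\beta]\le2e^{1-\ell}+\delta$. Since $\mathbb E\langle y,\xi\rangle^2\le d^2$, Cauchy–Schwarz proves the first claim.

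For the second, clip both variables to $[-\beta,\beta]$. The clipped $\langle y',\xi\rangle$ has mean zero, and the two laws are within total variation $2\varepsilon+\delta$. $\blacksquare$

**The first three bounds.** The centered items, summed in the order they are read, form a martingale. Its final value has expected squared norm at most $Qd$. By Cauchy–Schwarz,
$$\Sigma\le d\sqrt Q.\tag{13}$$
The first claim of Lemma C.1, with $\xi=z_{ij}-\mu$ for each item, gives
$$\Sigma\le Q\beta+\text{tiny}.\tag{14}$$
The second claim, with $\xi=m^{-1/2}\sum_j(z_{ij}-\mu)$ for each user, gives
$$\Sigma\le O(n\varepsilon\sqrt m\,\beta)+\text{tiny}.\tag{15}$$

**The testing bound.** Fix a user $i$. Let $N$ be the number of its items that are read, $S$ their centered sum, and $T_i=\langle y,S\rangle$. Then $\Sigma=\sum_i\mathbb ET_i$.

For real $k>0$, put $M=M_k=4k\sqrt{d\ell}$. Let $\mathbb P_k$ be the experiment in which user $i$'s items are instead drawn from $\mathcal N(\mu+\xi/\sqrt M,\,I)$, with $\xi\sim\mathcal N(0,I)$.

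The rule for choosing items is the same in both experiments. A Gaussian integral therefore gives the likelihood ratio of the run and the posterior mean:
$$\mathcal L=\Big(1+\frac NM\Big)^{-d/2}\exp\Big(\frac{\|S\|^2}{2(M+N)}\Big),\qquad U_k:=\mathbb E_k[\langle y,\xi\rangle\mid\text{run}]=\frac{\sqrt M\,T_i}{M+N}.$$
By Lemma C.1 and Jensen's inequality, $\mathbb E_k(|U_k|-\beta)_+$ is tiny, and $\mathbb E_kU_k\le O(\varepsilon\beta)+\text{tiny}$.

In the original experiment, we may generate user $i$'s values in the order they are read. By (C5) and a union bound over the $m$ possible lengths, $\|S\|^2\ge N(d-2\sqrt{d\ell})$ except with tiny probability. On this event, $\log\mathcal L\ge-w-w^2/2$ with $w=N/(4k)$. Consequently
$$\mathcal L\ge1-\frac N{2k}.$$
This has two consequences in the original experiment.

1. The event $\{N\le k,\ |U_k|>2\beta\}$ has tiny probability. Indeed, it is tiny under $\mathbb P_k$, and $\mathcal L\ge1/2$ on it, outside a set of tiny probability.
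2. The two laws of the run are within total variation $\mathbb E(1-\mathcal L)_+\le\mathbb EN/(2k)+\text{tiny}$. So if $\bar U_k$ is $U_k$ clipped to $[-2\beta,2\beta]$, then
$$\mathbb E\bar U_k\le O(\beta)\,(\varepsilon+\mathbb EN/k)+\text{tiny}.$$

Apply the first consequence to every integer $k\le m$, and use it at $k=N$. This shows that $|T_i|\le4\beta\sqrt{M_N}$, except with tiny probability.

Now fix $k=Q/(n\varepsilon)$, where we may assume $Q\le nm$. Except with tiny probability,
$$T_i\le\sqrt{M_k}\,\big(\bar U_k+6\beta N/k\big).$$
For $N\le k$, this holds because $T_i=\sqrt{M_k}(1+N/M_k)\bar U_k$. For $N>k$, it holds because $T_i\le4\beta\sqrt{M_k}\sqrt{N/k}$ and $\bar U_k\ge-2\beta$.

Since $\mathbb ET_i^2\le d^2m$, the exceptional event contributes a tiny amount. Summing over users, whose read counts total at most $Q=n\varepsilon k$,
$$\Sigma\le O\big(\beta\sqrt{M_k}\,n\varepsilon\big)+\text{tiny}=\tilde O\big(d^{3/4}\sqrt{n\varepsilon Q}\big)+\text{tiny}.\tag{16}$$

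**Conclusion.** Bounds (13)–(16) give $\Sigma\le dZ$, where
$$Z=1+\tilde O\Big(\min\Big\{\sqrt Q,\ \frac Q{\sqrt d},\ \frac{n\varepsilon\sqrt m}{\sqrt d},\ \frac{\sqrt{n\varepsilon Q}}{d^{1/4}}\Big\}\Big)=1+\tilde O\big(1/\alpha(Q)\big)$$
does not depend on $a$. Take $a=1/(4Z)$, so that $d/(2a)>dZ$. By (12), the excess risk averaged over $\mu$ exceeds
$$ad/8=d\cdot\tilde\Omega\big(\min\{1,\alpha(Q)\}\big).$$
Some fixed $\mu$ attains at least this average, which proves Theorem 4.1. $\blacksquare$
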